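# A Short Proof of Prudence for Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is prudent if it learns every language in its hypothesis space. Jain, Stephan and Ye proved that any behaviourally correct learner can be transformed effectively into a prudent one without losing any language it learns. This note gives a simpler proof of their theorem, including its effectivity. All hypotheses are generated by one rule, which enlarges a finite set one element at a time. If the rule stops at a finite set, then it does not move when restarted from that set at a late stage, so the unintended finite hypotheses are learned automatically. The proof uses only elementary recursion theory.

## 1 Introduction

A child acquiring a language passes through many provisional grammars, and one may expect each of them to describe a language which the child could also have acquired. In Gold's model of inductive inference [7], this expectation corresponds to *prudence*, a requirement introduced by Osherson, Stob and Weinstein [12]. Does a learner lose power by being prudent?

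Fulk [6] gave a negative answer for explanatory learning, and Jain and Sharma [8] did so for vacillatory learning. Behaviourally correct learning proved harder. An argument of Kurtz and Royer [11] from 1988 was flawed, and the problem was eventually solved by Jain, Stephan and Ye [9, Theorem 17]. That theorem is the subject of this note. I know of no proof of it other than theirs.

Their proof starts from a consistent, rearrangement-independent learner, whose existence is quoted from [11]. Conjectures on which this learner is not locked are cut down to finite sets. The difficulty is that these finite remnants must be learned as well, without disturbing the learning of infinite languages. In [9] this is achieved with ascending texts and a definition in four cases. One case refers recursively to the hypotheses for smaller sets, and another arranges for the resulting finite sets to be learned. The verification consists of an induction, a covering argument and a further case distinction.

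The proof below keeps two ideas from [9]: cutting down unlocked conjectures, and putting all the work into the hypothesis space. The rest is replaced by one enumeration rule and three short claims. Ascending texts, recursion between hypotheses and special hypotheses for finite sets are not needed. The one normal form used is proved in Section 2, and the theorem is proved in Section 3.

**Remark 1.** A language is an r.e. subset of $\mathbb N$. The letters $D,E,F$ denote finite sets, given by canonical indices. Fix a recursive one-one list $(E_0,k_0),(E_1,k_1),\ldots$ of all pairs of a finite set and a natural number. For a member of a uniformly r.e. family, a subscript $s$ denotes the finite part enumerated within $s$ steps.

For $X\subseteq\mathbb N$, let $\mathrm{Seq}(X)=(X\cup\{\#\})^*$, where $\#$ is a pause symbol. Finite sequences are coded by numbers, and $\rho<\sigma$ compares their codes. The length of $\sigma$ is $|\sigma|$, and $\mathrm{content}(\sigma)$ is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which all elements of $L$ occur. Its initial segment of length $n$ is $T[n]$.

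**Definition 2.** A *learner* is a recursive map $M:\mathrm{Seq}(\mathbb N)\to\mathbb N\cup\{?\}$ whose numerical outputs are read as indices in a uniformly r.e. family, its *hypothesis space*.

The learner $M$ *learns* $L$ if, for every text $T$ for $L$ and almost all $n$, $M(T[n])$ is an index of $L$. It learns a class if it learns each member. This is *behaviourally correct* learning [2, 4], the only criterion used below.

The learner $M$ is *prudent* if it learns every set in its hypothesis space. The sets in that space then form a uniformly r.e. class which $M$ learns *class-preservingly*, that is, with a hypothesis space consisting of exactly the members of the class.

## 2 Rearrangement-Independent Learning

A rearrangement-independent learner sees only the content $D$ and the length $t$ of its input. Its conjectures can therefore be viewed as a uniformly r.e. family of sets $V(D,t)$. For such a family, the following notion plays the role of the locking sequences of Blum and Blum [3].

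**Definition 3.** A pair $(E,k)$ is a *key* for $L$ if $E\subseteq L$ and $V(D,t)=L$ whenever $E\subseteq D\subseteq L$ and $t\ge k$.

A key remains a key when $E$ is enlarged within $L$. Keys also behave like Angluin's tell-tale sets [1]:

$$\text{If $(E,k)$ is a key for $L$, the set $L'$ has a key and $E\subseteq L'\subseteq L$, then $L'=L$.}\tag{1}$$

Indeed, if $(E',k')$ is a key for $L'$, then $V(E\cup E',k+k')$ equals both $L$ and $L'$.

The next proposition is a version of known normal forms, see Kurtz and Royer [11] and Kötzing, Schirneck and Seidel [10]. The formula in its proof is adapted from my recollection of a construction used by Doskoč and Kötzing [5], and no novelty is claimed for it.

**Proposition 4.** *From a learner $M$ and its hypothesis space one can effectively obtain uniformly r.e. sets $V(D,t)$ such that $V(D,t+1)\subseteq V(D,t)$ for all $D,t$ and every language learned by $M$ has a key.*

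**Proof.** Let $U_\sigma$ be the set conjectured by $M$ on $\sigma$, with $U_\sigma=\emptyset$ if $M(\sigma)={?}$. Put $x$ into $V(D,t)$ iff there is a $\sigma\in\mathrm{Seq}(D)$ such that

- (i) $x\in U_{\sigma\tau}$ for all $\tau\in\mathrm{Seq}(D)$ with $|\tau|\le t$, and
- (ii) for each $\rho\in\mathrm{Seq}(D)$ with $\rho<\sigma$ there is a $\tau\in\mathrm{Seq}(D)$ with $x\in U_{\rho\tau}$.

Both universal quantifiers range over explicitly given finite sets, so the family is uniformly r.e. Increasing $t$ only strengthens (i), so $V(D,t+1)\subseteq V(D,t)$.

Suppose that $M$ learns $L$. By the argument of Blum and Blum, there is a $\lambda\in\mathrm{Seq}(L)$ with $U_{\lambda\tau}=L$ for all $\tau\in\mathrm{Seq}(L)$. For otherwise one could alternately extend the current sequence within $\mathrm{Seq}(L)$ to force a wrong conjecture and append the next symbol of a fixed text for $L$. This would give a text for $L$ on which $M$ errs infinitely often.

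Every $\rho\in\mathrm{Seq}(L)$ begins a text for $L$, so there is a $\tau_\rho\in\mathrm{Seq}(L)$ with $U_{\rho\tau_\rho}=L$. Choose $E\subseteq L$ and $k$ so that $\lambda$ and the finitely many $\tau_\rho$ with $\rho\le\lambda$ lie in $\mathrm{Seq}(E)$ and have length at most $k$.

Let $E\subseteq D\subseteq L$ and $t\ge k$. Every $x\in L$ enters $V(D,t)$ through $\sigma=\lambda$, with the $\tau_\rho$ witnessing (ii). Conversely, let $x$ enter $V(D,t)$ through $\sigma$. If $\sigma\le\lambda$, then (i) gives $x\in U_{\sigma\tau_\sigma}=L$. If $\sigma>\lambda$, then (ii) gives $x\in U_{\lambda\tau}=L$ for some $\tau\in\mathrm{Seq}(D)$. Hence $(E,k)$ is a key for $L$. □

## 3 Prudent Behaviourally Correct Learning

Angluin's learner [1] selects the first language which contains the data and whose tell-tale is contained in the data. The construction below performs this selection inside the enumeration of a hypothesis, treating the elements enumerated so far as the data. The selected language proposes one new element, which is accepted once $V$ confirms it. The selection ensures that every infinite outcome has a key. The confirmation keeps the enumeration inside the target language.

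**Theorem 5** (Jain, Stephan and Ye [9]). *Let $\mathcal L$ be any class, uniformly r.e. or not, which has a behaviourally correct learner $M$. Then $\mathcal L$ has a prudent behaviourally correct learner $N$. In particular, $\mathcal L$ is contained in a uniformly r.e. class with a class-preserving behaviourally correct learner. Indices for $N$ and its hypothesis space can be computed from indices for $M$ and its hypothesis space.*

**Proof.** Take $V$ from Proposition 4. The pair $(E_i,k_i)$ can be a key only for the set $V(E_i,k_i)$, and it is one iff

$$E_i\subseteq V(E_i,k_i)\ \wedge\ \forall D\supseteq E_i\ \forall t\ge k_i\ \big[D\subseteq V(E_i,k_i)\Rightarrow V(D,t)=V(E_i,k_i)\big].$$

This condition is $\Pi^0_2$, so it can be written effectively as $\forall n\,\exists m\,R(i,n,m)$ with $R$ recursive. The uniformly r.e. sets

$$A_i=\{x\in V(E_i,k_i):\forall n\le x\ \exists m\ R(i,n,m)\}$$

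have the following property:

$$\text{If $(E_i,k_i)$ is a key for $L$, then $A_i=L$. If it is a key for no set, then $A_i$ is finite.}\tag{2}$$

For $X\subseteq\mathbb N$, define its *guide* and its *next element* by

$$g(X)=\min\{i:E_i\subseteq X\subseteq A_i\},\qquad \mathrm{next}(X)=\min(A_{g(X)}-X).$$

For finite $X$, their approximations at stage $s$ are

$$g_s(X)=\min\{i\le s:E_i\subseteq X\subseteq A_{i,s}\},\qquad \mathrm{next}_s(X)=\min(A_{g_s(X),s}-X).$$

These values may be undefined, and an undefined value belongs to no set. One can decide whether the approximations are defined and, if so, compute them. For each finite $X$ and almost all $s$, we have $g_s(X)=g(X)$ and $\mathrm{next}_s(X)=\mathrm{next}(X)$, where both sides may be undefined.

*Construction.* Given $(D,t)$, start with $X_t=D$, and for $s\ge t$ let

$$X_{s+1}=\begin{cases}X_s\cup\{\mathrm{next}_s(X_s)\}&\text{if }\mathrm{next}_s(X_s)\in V_s(X_s,t);\\ X_s&\text{otherwise.}\end{cases}$$

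Put $H(D,t)=\bigcup_{s\ge t}X_s$. The hypothesis space of $N$ is the uniformly r.e. family $H(E_0,k_0),H(E_1,k_1),\ldots$, and on input $\sigma$ the learner $N$ conjectures $H(\mathrm{content}(\sigma),|\sigma|)$. All of this is effective in the given indices.

*Verification.* Note first:

$$\text{If $F=H(D,t)$ is finite, then }\mathrm{next}(F)\notin V(F,t).\tag{3}$$

Otherwise, at a late stage $s$, we would have $X_s=F$ and $\mathrm{next}_s(F)=\mathrm{next}(F)\in V_s(F,t)$, and a number outside $F$ would be added.

**Claim (a).** *$N$ learns every finite set $F=H(D,t)$.*

Choose $u\ge t$ such that $\mathrm{next}_s(F)=\mathrm{next}(F)$ for all $s\ge u$. For $t'\ge u$ we have $V(F,t')\subseteq V(F,t)$, so by (3) the construction started from $(F,t')$ never adds an element. Thus $H(F,t')=F$ for all $t'\ge u$, and $N$ learns $F$.

**Claim (b).** *Every infinite set $H(D,t)$ has a key.*

Since elements are added, $g_s(X_s)$ is defined at some stage. If $g_s(X_s)=j$, then $E_j\subseteq X_{s+1}\subseteq A_{j,s}$, so $g_{s+1}(X_{s+1})$ is defined and at most $j$. Hence $g_s(X_s)$ settles on some value $i$, and $H(D,t)\subseteq A_i$.

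If some $y\in A_i$ were never added, then $\mathrm{next}_s(X_s)\le y$ for almost all $s$, and $H(D,t)$ would be finite. So $H(D,t)=A_i$. As this set is infinite, it has a key by (2).

**Claim (c).** *$N$ learns every set $L$ which has a key.*

Let $(E,k)$ be a key for $L$. Whenever $E\subseteq D\subseteq L$ and $t\ge k$, we have

$$D\subseteq H(D,t)\subseteq L,$$

because, inductively, every added element comes from $V(X_s,t)=L$. If $L$ is finite, then taking $D=L$ proves the claim.

So let $L$ be infinite. As $L$ has a key, $i=g(L)$ is defined by (2). Since $E_i\subseteq L\subseteq A_i$, the set $A_i$ is infinite. Hence $(E_i,k_i)$ is a key for $A_i$ by (2), and $A_i=L$ by (1).

Enlarge $E$ within $L$ so that it includes $E_i$ and contains an element of $L-A_j$ for each $j<i$ with $L\not\subseteq A_j$. Then $g(F)=i$ whenever $E\subseteq F\subseteq L$. Indeed, $E_i\subseteq F\subseteq A_i$, while $E_j\subseteq F\subseteq A_j$ with $j<i$ would imply $E_j\subseteq L\subseteq A_j$, contrary to $g(L)=i$.

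Now let $E\subseteq D\subseteq L$ and $t\ge k$. If $H(D,t)$ were a finite set $F$, then

$$\mathrm{next}(F)=\min(L-F)\in L=V(F,t),$$

contradicting (3). So $H(D,t)$ is infinite. It has a key by Claim (b), and therefore equals $L$ by (1). Thus $N$ learns $L$.

By Claims (a), (b) and (c), $N$ learns every set in its hypothesis space. By Proposition 4 and Claim (c), it learns every member of $\mathcal L$, and in particular every member of $\mathcal L$ occurs in that space. □
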